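# How far can the fixed-design sandwich be improved? Sharp interval lengths in Normal regression with unrestricted means and variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed design, the sandwich estimator counts nonlinearity of the mean as noise. We determine how much of this excess can be removed when the outcomes are independent and Normal, each with its own mean and variance, and an interval for the linear trend must keep its level for all parameter values. Suppose that the standard deviation is in fact $s$ and that the mean departs from linearity by at most $B$, in an arbitrary pattern. Let the number of covariates be fixed and the leverages be at most $\mathrm{polylog}(n)/n$. Then the shortest worst-case expected length is that of the known-variance interval with standard deviation
$$s+\frac{B}{\sqrt{2\log n}}+O\Big((s+B)\frac{\log\log n}{\log n}\Big).$$
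The corresponding quantity for conservative quadratic variance estimators is at least $\sqrt{s^2+B^2}$. A sandwich built from Chebyshev residuals attains the optimum without knowing $s$ or $B$, and the result extends to variances that differ between large groups of observations. Under moment conditions, we also find the best first-order length when covariates, means and variances are sampled independently from any population. It is determined by the largest average variance among the Normal mixtures that reproduce the law of the data.

## 1. Introduction

A residual from a linear regression has two components, the random error and the departure of the true mean from the linear trend. If the covariates are sampled, both affect the variability of the least-squares estimate, and the sandwich estimator correctly includes both [Huber (1967); White (1980)]. If the design is fixed, only the first varies between samples, and the sandwich is too large [Szpiro, Rice and Lumley (2010); Abadie, Imbens and Zheng (2014); Gao and Ding (2026)].

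Szpiro, Rice and Lumley (2010) remove the excess within a conditionally Normal model with unknown mean function $\phi(\cdot)$ and variance function $\sigma^2(\cdot)$. For discrete covariates they use four or more replicates of each value. For continuous covariates they smooth both functions, on the grounds that one observation cannot identify a mean and a variance. We ask what can be done in their model with neither device. If an interval must cover the linear trend for every $\phi(\cdot)$ and $\sigma(\cdot)$, with one observation at each covariate value, how short can it be?

Earlier work gives little reason to expect a gain. The variance of the estimate cannot be estimated consistently over all means and variances [Bachoc, Preinerstorfer and Steinberger (2020); Kuchibhotla, Brown and Buja (2018)]. Remark 6.1 of the latter paper leaves open which conservative estimator comes closest to it. The matching estimator of Abadie, Imbens and Zheng (2014) needs nearby observations to have similar means. Optimal conservative estimators have been found within classes of quadratic forms [Harshaw, Middleton and Sävje (2021); Yap (2026)], but a quadratic form cannot distinguish a rough mean from noise.

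The closest results that use Normality concern a single common variance. Kotekal (2024) shows that it can be estimated with minimax error of order $\log\log n/\log n$ when the means are bounded; see also Matias (2002) on deconvolution with unknown noise level. These results do not give coverage under heteroscedasticity.

We show that a large gain is possible, and we find its size. Nonlinearity of amplitude $B$, however rough, need only add $B/\sqrt{2\log n}$ to the standard deviation, and the constant is sharp. We then describe the best first-order length for a general population of means and variances. For bounded means, this equals the known-variance length whenever, at each covariate value, *either* the mean *or* the variance is free of fine-scale variation.

Section 2 defines the target and the coverage requirement. Section 3 gives the main result, for grouped covariates. Section 4 extends the analysis to general means and variances, Section 5 gives two examples, and Section 6 is a discussion. All proofs are in the Supplement that follows it.

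## 2. Notation and definitions

### 2.1. Target of inference

Let $X$ be a fixed $n\times m$ matrix of rank $m$, with rows $X_i$, and let
$$Y_i=\phi_i+\sigma_iZ_i,\qquad i=1,\dots,n. \tag{1}$$
The $Z_i$ are independent standard Normal variables, and $\phi\in\mathbb R^n$ and $\sigma\in[0,\infty)^n$ are unrestricted. For distinct $X_i$, this is the model of Szpiro, Rice and Lumley (2010) with arbitrary mean and variance functions.

Their fixed-design target is $\beta_{\rm fixed}=(X^tX)^{-1}X^t\phi$. Fix a contrast $c\ne0$ and put $a=X(X^tX)^{-1}c$. The quantity of interest and its least-squares estimate are
$$\theta=c^t\beta_{\rm fixed}=a^t\phi,\qquad \hat\theta=a^tY\sim N(\theta,V),\qquad V=\sum_i a_i^2\sigma_i^2 .$$
We write $|a|$ for the Euclidean norm of $a$.

### 2.2. Honest intervals

Fix $\alpha\in(0,1)$. An interval $I=I(X,Y)$ is *honest* if
$$P_{\phi,\sigma}(\theta\in I)\ge1-\alpha\qquad\text{for all }\phi\text{ and }\sigma. \tag{2}$$
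As in Low (1997) and Cai and Low (2004), coverage is required on the whole model, while the length $\operatorname{len}(I)$ is evaluated on smaller sets. The restrictions on $\phi$ and $\sigma$ in our theorems therefore concern length only.

Conditioning on the scales shows that (2) remains true if $\sigma$ is random and independent of the $Z_i$. Honest intervals thus also keep their level under independent Student or Laplace errors.

Let $Z$ be standard Normal, and put $\psi(t)=P(|Z|\le t)$, $z_\alpha=\psi^{-1}(1-\alpha)$ and $z=z_\alpha$. Our benchmark is the *oracle* interval $\hat\theta\pm z\sqrt V$, which uses the true variances.

## 3. Grouped covariates

Partition the observations into cells $C_1,\dots,C_K$, without looking at $Y$. The cells may be bins of a continuous covariate, and $K=1$ is allowed. We assume that the design matrix of each cell is nonzero. Let $h$ be the largest leverage that occurs when the regression is fitted separately in each cell. Write
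$$u=\sqrt{2\log n},\qquad \|t\|^2=\sum_{k=1}^K\sum_{i\in C_k}a_i^2t_k^2\quad(t\in\mathbb R^K).$$

The *Chebyshev residual* of cell $k$ is
$$R_k=\min_{b\in\mathbb R^m}\max_{i\in C_k}|Y_i-X_ib|.$$
It is computed by linear programming, and it generalizes the half-range, a classical measure of Normal scale [Tippett (1925)]. Let $\Sigma^*$ be diagonal, with $\Sigma^*_{ii}=R_k^2/(2\log n)$ for $i\in C_k$. We use the sandwich interval
$$I_R=\hat\theta\pm q\,\big[c^t(X^tX)^{-1}(X^t\Sigma^*X)(X^tX)^{-1}c\big]^{1/2}=\hat\theta\pm q\|R\|/u. \tag{3}$$
Here $q\in[0,\infty]$ is the smallest constant that makes $I_R$ honest, with $q=\infty$ meaning $I_R=\mathbb R$. The smallest value exists because coverage is right-continuous in $q$.

For $s,B\in[0,\infty)^K$, let $\Theta(s,B)$ be the set of $(\phi,\sigma)$ such that, for some $b_1,\dots,b_K\in\mathbb R^m$,
$$\sigma_i\le s_k,\qquad|\phi_i-X_ib_k|\le B_k\qquad(i\in C_k).$$
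No continuity of the mean is implied.

**Theorem 1.** *Fix $\alpha$, $m$ and $p>0$. There are constants $C$ and $n_0$, depending only on these, such that the following hold whenever $n\ge n_0$ and $h\le u^p/n$.*

*(a) The honest interval $I_R$ has $q\le z+C(\log u)/u^2$. For all $s$ and $B$,*
$$\sup_{\Theta(s,B)}E\operatorname{len}(I_R)\le2z\Big\|s+\frac Bu\Big\|+C\,\frac{\log u}{u^2}\,\|s+B\|.$$

*(b) For all $s$ and $B$, every honest interval $I$ satisfies*
$$\sup_{\Theta(s,B)}E\operatorname{len}(I)\ge2z\Big\|s+\frac Bu\Big\|-C\,\frac{\log u}{u^2}\,\|s+B\|.$$
*This remains true if the supremum is restricted to $\sigma_i=s_k$ for $i\in C_k$.*

The interval in (b) may depend on $s$ and $B$, and it need not be centered at $\hat\theta$. Since $I_R$ uses neither $s$ nor $B$, it is optimal to the stated accuracy for all of them at once.

The remainder is always $O((\log u)/u)$ times the leading term. Hence the oracle length $2z\|s\|$ is asymptotically attainable over $\Theta(s,B)$ if and only if $\|B\|=o(\|s\|\sqrt{\log n})$, assuming $\|s\|>0$.

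For comparison, consider a variance estimator that is a quadratic form in $Y$, as the sandwich and matching estimators are. It has the same expectation in the following two situations:

- $\phi=0$ and $\sigma_i^2=s_k^2+B_k^2$;
- $\phi_i=\pm B_k$ with independent fair signs, and $\sigma_i=s_k$.

Suppose it is unbiased or conservative in the first situation, where the linear model is correct. Then its expectation is at least $\|s\|^2+\|B\|^2$ somewhere in $\Theta(s,B)$. Theorem 1 replaces the effective standard deviation $(s_k^2+B_k^2)^{1/2}$ by $s_k+B_k/\sqrt{2\log n}$.

The formula has a simple interpretation. The most extreme outcomes in a cell lie at most about $B_k+s_ku$ from the trend, which is as far as pure noise with standard deviation $s_k+B_k/u$ would reach. The upper bound shows that no arrangement of means and variances can conceal more noise within that range. The lower bound constructs a bounded mean that makes almost all observations look like noise of that size.

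## 4. Extensions

### 4.1. General means and variances

Theorem 1 concerns the worst case over a class. We now ask for the best length at a given population of means and variances, allowing both to vary on a scale finer than the spacing of the design.

Put $w_i=a_i^2/|a|^2$ and $\omega=\max_iw_i$. Summarize the parameters and the data by
$$G_n=\sum_iw_i\,\delta_{(X_i,\phi_i,\sigma_i)},\qquad \hat F=\sum_iw_i\,\delta_{(X_i,Y_i)} ,$$
so that $V=|a|^2\int\sigma^2\,dG_n$. For a law $G$ of $(x,\phi,\sigma)$, let $F_G$ be the law of $(x,y)$, where $y=\phi+\sigma Z$ and $Z$ is independent of $(x,\phi,\sigma)$. For a law $F$ with $M(F)=\int y^2\,dF<\infty$, define
$$v(F)=\sup\Big\{\int\sigma^2\,dG:\ F_G=F\Big\}. \tag{4}$$
The set is nonempty, since we may take $\sigma=0$. Thus $v(F)$ is the largest average Normal noise variance compatible with $F$. It plays the role that the sharp variance bound of Aronow, Green and Lee (2014) plays in randomized experiments.

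To obtain an interval, we maximize $v$ over a confidence set, following the general approach of Donoho (1988) and Berger and Boos (1994). Let $\rho(F,F')$ be the $L^2$ distance between the characteristic functions of $F$ and $F'$, taken with respect to the standard Normal law on $\mathbb R^{m+1}$. This distance metrizes weak convergence of probability measures. With $\delta=\alpha\omega^{1/8}/8$, let $\mathcal F$ be the set of laws $F'$ satisfying
$$\rho(F',\hat F)^2<\frac\omega\delta,\qquad M(F')^{1/2}<M(\hat F)^{1/2}+\Big(\frac{2\max_iw_iY_i^2}{\delta^3}\Big)^{1/2}. \tag{5}$$
Define
$$I_v=\hat\theta\pm z_{\alpha-4\delta}\,|a|\,\sup_{F'\in\mathcal F}v(F')^{1/2},$$
where an empty supremum is zero.

**Theorem 2.** *(a) The interval $I_v$ is honest for every $n$ and $X$.*

*(b) Let $m$ be fixed. Suppose that $\omega\to0$, that $G_n\to G$ weakly, and that $\int(\phi^4+\sigma^4)\,dG_n$ is bounded. Then*
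$$\operatorname{len}(I_v)\le2|a|\big\{z\,v(F_G)^{1/2}+o_P(1)\big\}.$$

*(c) Let the $(X_i,\phi_i,\sigma_i)$ be independent draws from a law $P$ with finite sixth moments and nonsingular $Q=E(x^tx)$. Put $\ell(x)=xQ^{-1}c$ and $dG=\ell^2\,dP/E\ell^2$. Then the conditions of (b) hold almost surely. Conversely, suppose that intervals $I_n$ are honest for every design and that, for a constant $b$, $\operatorname{len}(I_n)\le2b|a|$ with probability tending to one. Then $b\ge z\,v(F_G)^{1/2}$.*

In (c), coverage is still conditional on the design and the parameters. Only the length is evaluated under sampling from $P$.

### 4.2. The optimal variance bound

The next result compares $v(F)$ with the oracle value $\int\sigma^2\,dG$ and with $\int\operatorname{Var}(y\mid x)\,dF$. The latter is the target of matching estimators, and it is never larger than the sandwich value $\int(y-x\beta)^2\,dF$.

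**Theorem 3.** *Let $F=F_G$ with $M(F)<\infty$.*

*(a) We have $v(F)=\inf\int g\,dF$. The infimum is over continuous $g$ such that $g(x,y)/(1+y^2)$ is bounded and*
$$E\,g(x,\phi+\sigma Z)\ge\sigma^2\qquad\text{for all }x,\phi,\sigma. \tag{6}$$

*(b) We have $v(F)\le\int\operatorname{Var}(y\mid x)\,dF$. Equality holds if and only if $F=F_{G'}$ for some $G'$ under which $\phi$ is a function of $x$. In particular, the inequality is strict if the law of $y$ given $x$ is asymmetric with positive probability.*

*(c) Suppose that $\phi$ is bounded under $G$, and let $\bar\sigma(x)$ be the essential supremum of $\sigma$ given $x$. Then*
$$\int\sigma^2\,dG\le v(F)\le\int\min\{\operatorname{Var}(y\mid x),\bar\sigma(x)^2\}\,dF .$$
*Hence $v(F)$ equals the oracle value if, for almost every $x$, at least one of $\phi$ and $\sigma$ is constant given $x$.*

Part (a) identifies $v(F)$ as the infimum over sandwiches with diagonal entries $g(X_i,Y_i)$ that are never biased downward. Squared residuals $g=(y-xb)^2$ are one family of solutions of (6). By Theorem 2(c), honest intervals of any other form cannot improve on this infimum.

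## 5. Examples

**A rough mean and a smooth variance.** Consider simple linear regression on $n$ equally spaced points of $[0,1]$, divided into $K=\lceil\log n\rceil$ consecutive cells of nearly equal size. Here $h\le4/\lfloor n/K\rfloor$, so Theorem 1 applies with $p=3$ for large $n$.

Let $\sigma(\cdot)$ be a fixed positive Lipschitz function, and let the mean lie within a fixed distance $B$ of some line. Taking $s_k$ to be the maximum of $\sigma(\cdot)$ on cell $k$ gives
$$E\operatorname{len}(I_R)\le2z\Big\{\sum_ia_i^2\Big(\sigma(X_i)+\frac B{\sqrt{2\log n}}\Big)^2\Big\}^{1/2}+O\Big(|a|\frac{\log\log n}{\log n}\Big),$$
uniformly over all such means. The interval is asymptotically no longer than the oracle interval, although the mean need have no continuity at all. If the variance is not smooth, the interval still keeps its level.

**Both functions rough.** The first inequality in Theorem 3(c) can be strict, even when the variances are nearly equal. The construction uses the idea of Skorokhod embedding.

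Let $W$ be a Brownian motion, let $0<\eta<1$, and let $T$ be the minimum of $\eta$ and the exit time of $W$ from $(-1,1)$. Take $\phi=W_T$ and $\sigma^2=1-T$, independently of $x$. Then $|\phi|\le1$ and $1-\eta\le\sigma^2\le1$.

By the strong Markov property, $\phi+\sigma Z$ has the law of $W_1$. The data are therefore exactly those of a correct homoscedastic linear model, and $v(F)=1$. The oracle value is $1-ET<1$. By Theorem 2(c), no honest interval attains the oracle length with probability tending to one.

## 6. Discussion

Individual means and variances are not identified in model (1), but the sandwich can still be improved substantially. Inference for the linear trend needs only an upper bound on one weighted average of the variances. Normal noise leaves evidence in the tails of the data that a bounded mean can imitate only to a limited extent. Theorem 1 measures that extent, and Theorem 2 uses the whole distribution of the data in the same way.

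Some restriction on the errors is needed for a requirement like (2) [Bahadur and Savage (1956)]. Our coverage guarantees extend to scale mixtures of Normals, but we do not claim them for skewed or light-tailed errors. In particular, the asymmetry exploited in Theorem 3(b) is attributed by the model to the means.

The length results are asymptotic, and the convergence in Theorem 1 is slow. Part (b) shows that the slow term $B/\sqrt{2\log n}$ is unavoidable. We have not computed $q$ at moderate sample sizes, and $I_v$ requires an optimization over measures. Practical calibration of both intervals remains to be studied.

## Supplement: Proofs of the theorems

### S.1. A lower bound along a line

Both lower bounds use the following standard Bayesian argument.

**Lemma 1.** *Let $I$ be honest and fix $(\phi,\sigma)$. Let $d\in\mathbb R^n$ satisfy $a^td>0$, with $d_i=0$ whenever $\sigma_i=0$. Put*
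$$J=\sum_{i:\sigma_i>0}d_i^2/\sigma_i^2,\qquad \tau=a^td\,(J+T^{-2})^{-1/2},$$
*where $T>0$. If $t\sim N(0,T^2)$ and $Y$ is drawn with parameters $(\phi+td,\sigma)$, then*
$$1-\alpha\le E\,\psi\{\operatorname{len}(I)/(2\tau)\}.$$

*Proof.* The posterior law of $\theta=a^t\phi+t\,a^td$ is Normal with standard deviation $\tau$. So $I$ has posterior probability at most $\psi\{\operatorname{len}(I)/(2\tau)\}$. By (2), the expectation of this posterior probability is at least $1-\alpha$. ∎

### S.2. Proof of Theorem 1

Put
$$\Lambda=u^p,\qquad\kappa=4p+12,\qquad\gamma=\frac{\kappa\log u}{u},\qquad\varepsilon=e^{-\gamma u}=u^{-\kappa},\qquad r=u-\gamma-\frac1u .$$
Throughout, $n$ is sufficiently large in terms of $\alpha$, $m$ and $p$. In particular, $1/u\le\gamma\le1$, $r\ge1$ and $h\le1/2$.

The leverages in each cell sum to at least one. Each cell therefore has at least $n/\Lambda$ members, and $K\le\Lambda$.

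The first lemma bounds the Chebyshev residual from below, for arbitrary means and variances.

**Lemma 2.** *For a cell with $\sum_{C_k}a_i^2\sigma_i^2>0$, put $v_k=\sum_{C_k}a_i^2\sigma_i^2\big/\sum_{C_k}a_i^2$. Then*
$$P(R_k\le r\sqrt{v_k})\le\frac4{\Lambda u^2}.$$

*Proof.* We work within the cell and rescale so that $v_k=1$. Let $H$ be the projection onto the column space of the cell's design matrix. The restriction of $a$ to the cell lies in this space. By the Cauchy–Schwarz inequality, the weights $\lambda_i=a_i^2/\sum_{C_k}a_j^2$ satisfy $\lambda_i\le H_{ii}\le\Lambda/n$. Also $\sum\lambda_i=\sum\lambda_i\sigma_i^2=1$. Put $D=\Lambda^3u^6$.

*Case 1: some $\sigma_j^2>D$.* Let $g=e_j-He_j$, where $e_j$ is the $j$th unit vector. Then
$$\sum_i|g_i|\le1+\sqrt{nH_{jj}}\le2\sqrt\Lambda .$$
Since $g$ is orthogonal to the column space, $|g^tY|\le2\sqrt\Lambda\,R_k$. The variable $g^tY$ is Normal, with standard deviation at least $(1-H_{jj})\sigma_j\ge\sqrt D/2$. Bounding its density gives
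$$P(R_k\le r)\le\frac{8r\sqrt\Lambda}{\sqrt{2\pi D}}\le\frac4{\Lambda u^2}.$$

*Case 2: all $\sigma_i^2\le D$.* Let $S=\{i:\sigma_i^2>1-u^{-2}\}$. Then $\sum_S\lambda_i\sigma_i^2\ge u^{-2}$, and each term is at most $\Lambda D/n$. Thus
$$|S|\ge n\,u^{-4p-8}\ge2m .$$
For $i\in S$ we have $r/\sigma_i\le r(1+u^{-2})\le u-\gamma$. Among intervals of a given length, a Normal law gives most mass to the centered one. So for every constant $\mu$,
$$P(|Y_i-\mu|>r)\ge P(|Z|>u-\gamma)\ge\frac{e^{-(u-\gamma)^2/2}}{u\sqrt{2\pi}}\ge\frac{u^{\kappa-1}}{5n}. \tag{7}$$

Suppose $R_k\le r$. The vectors $\mu$ in the column space with $\max_i|Y_i-\mu_i|\le r$ then form a nonempty compact polytope, which has a vertex. That vertex is the unique solution, in the column space, of equations $\mu_j=Y_j\pm r$ for $j$ in a set $A$ of $\operatorname{rank}(H)\le m$ indices.

There are at most $(2n)^m$ choices of $A$ and the signs. For each choice, the solution depends only on $(Y_j)_{j\in A}$. Condition on these outcomes and apply (7) to the independent outcomes indexed by $S\setminus A$. A union bound gives
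$$P(R_k\le r)\le(2n)^m\exp\Big(-\frac{|S|}2\cdot\frac{u^{\kappa-1}}{5n}\Big)\le2^m\exp\Big(\frac{mu^2}2-\frac{u^3}{10}\Big).$$
This is at most $4/(\Lambda u^2)$ for large $n$. ∎

*Proof of Theorem 1(a).* By Lemma 2 and $K\le\Lambda$, we have $\|R\|\ge r\sqrt V$ with probability at least $1-4/u^2$, for every $(\phi,\sigma)$. Since $\hat\theta-\theta\sim N(0,V)$, the multiplier $(u/r)z_{\alpha-4/u^2}$ makes (3) honest. Hence
$$q\le(u/r)\,z_{\alpha-4/u^2}=z+O\{(\log u)/u^2\}.$$

On $\Theta(s,B)$ we have $R_k\le B_k+s_kZ^*$, where $Z^*=\max_i|Z_i|$. Also
$$E(Z^*-u)_+\le n\int_u^\infty e^{-t^2/2}\,dt\le1/u .$$
Therefore $E\|R\|/u\le\|s+B/u\|+\|s\|/u^2$. Multiplying by $2q$ proves (a). ∎

For the lower bound, we construct a bounded random mean that imitates additional noise. This general strategy is used in variance estimation by Wang, Brown, Cai and Levine (2008) and Kotekal (2024), who match moments. Here we make one density dominate another, and assign the small remainder to observations with a different variance.

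**Lemma 3.** *For scalars $s,B\ge0$, there are a number $\tilde s\ge0$, a law $\Pi$ on $[-B,B]$, and a law $\Pi'$ of a pair $(\phi,\sigma)$, with the following properties.*

1. *$0\le s+B/u-\tilde s\le2\gamma(s+B)/u$.*
2. *Under $\Pi'$, we have $\sigma\ge\tilde s/(2u^2)$ always, and $\sigma=\tilde s$ with probability at least $1-3\varepsilon$.*
3. *The law of $\phi+\sigma Z$ under $\Pi'$ is within $\varepsilon/n$ of $\Pi*N(0,s^2)$ in total variation.*

*Proof.* Put $\zeta=P(|Z|>u+\gamma)$, so that $\zeta\le e^{-(u+\gamma)^2/2}\le\varepsilon/n$.

*Case 1: $B\le\gamma s$ or $B>su^2$.* Let $\Pi$ be the law of $BZ/(u+\gamma)$ clipped to $[-B,B]$. Put $\tilde s^2=s^2+B^2/(u+\gamma)^2$, and let $\Pi'$ be the point mass at $(0,\tilde s)$. Property 2 is immediate, and property 3 holds because clipping has probability at most $\zeta$.

Clearly $\tilde s\le s+B/u$. If $B\le\gamma s$, the difference is at most $B/u\le\gamma s/u$. If $B>su^2$, it is at most $s+\gamma B/u^2\le2B/u^2\le2\gamma B/u$. This gives property 1.

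*Case 2: $\gamma s<B\le su^2$.* Define
$$s_0=s\sqrt{1-u^{-2}},\qquad y_*=B+s_0u,\qquad s_1=\frac{y_*}{u+\gamma},\qquad\tilde s^2=s_1^2+\frac{s^2}{u^2}.$$
Then $s_1>s_0>0$. Property 1 follows from
$$\tilde s^2\le(s_0+B/u)^2+s^2/u^2\le(s+B/u)^2,\qquad\tilde s\ge s_1\ge(s+B/u)(1-2\gamma/u).$$

Let $f_t$ denote the $N(0,t^2)$ density, and let $\nu=N(0,s_1^2-s_0^2)$, so that $\nu*f_{s_0}=f_{s_1}$. The part of this convolution due to means above $B$ is
$$f_+(y)=\int_{\mu>B}f_{s_0}(y-\mu)\,\nu(d\mu).$$
The ratio
$$\frac{f_+(y)}{f_{s_0}(y-B)}=\int_{\mu>B}\exp\Big\{\frac{(\mu-B)(2y-\mu-B)}{2s_0^2}\Big\}\,\nu(d\mu)$$
is increasing in $y$. At $y=y_*$ it is at most
$$\frac{f_{s_1}(y_*)}{f_{s_0}(y_*-B)}=\frac{s_0}{s_1}\,e^{-\{(u+\gamma)^2-u^2\}/2}\le\varepsilon .$$
Thus $f_+(y)\le\varepsilon f_{s_0}(y-B)$ for all $y\le y_*$. The symmetric bound holds for the means below $-B$ when $y\ge-y_*$.

Let $\Pi$ be the normalization of the measure
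$$\nu|_{[-B,B]}+\varepsilon\delta_B+\varepsilon\delta_{-B},$$
whose mass is at most $1+2\varepsilon$. The two bounds show that
$$(\Pi*f_{s_0})(y)\ge\frac{f_{s_1}(y)}{1+2\varepsilon}\qquad(|y|\le y_*).$$
Let $N_*$ be $N(0,s_1^2)$ conditioned on $[-y_*,y_*]$. It follows that, for some probability law $\nu'$,
$$\Pi*N(0,s_0^2)=\eta N_*+(1-\eta)\nu',\qquad\eta=\frac{1-\zeta}{1+2\varepsilon}\ge1-3\varepsilon .$$
Replacing $N_*$ by $N(0,s_1^2)$ changes this law by at most $\zeta$ in total variation.

Now convolve both laws with $N(0,s^2/u^2)$. This gives property 3 for the following choice of $\Pi'$. With probability $\eta$, take $(\phi,\sigma)=(0,\tilde s)$. Otherwise, take $\phi\sim\nu'$ and $\sigma=s/u$. Finally, $\tilde s\le s+B/u\le2su$, which gives property 2. ∎

*Proof of Theorem 1(b).* Let $L$ be the supremum of $E\operatorname{len}(I)$ over the part of $\Theta(s,B)$ where $\sigma_i=s_k$. Apply Lemma 3 to each cell, obtaining $\tilde s_k$, $\Pi_k$ and $\Pi_k'$. By property 1 and the triangle inequality, it suffices to prove
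$$L\ge2z\|\tilde s\|\{1-O(u^{-2})\}. \tag{8}$$
We may assume that $L<\infty$ and $\|\tilde s\|>0$.

Put $d_i=\tilde s_k^2a_i$ for $i\in C_k$, so that $a^td=\|\tilde s\|^2$. Draw $t\sim N(0,T^2)$, and draw the pairs $(\phi_i,\sigma_i)$ independently of $t$ and of each other. Then generate $Y$ with parameters $(\phi+td,\sigma)$. We compare two choices for the pairs:

- Under $\mathbb P$, we take $\phi_i\sim\Pi_k$ and $\sigma_i=s_k$.
- Under $\mathbb P'$, we take $(\phi_i,\sigma_i)\sim\Pi_k'$.

Within each cell, $d_i$ is linear in $X_i$. So under $\mathbb P$ the parameters always belong to the set defining $L$, and $\mathbb E\operatorname{len}(I)\le L$. By property 3, the two laws of $Y$ differ by at most $\varepsilon\le u^{-12}$ in total variation.

Under $\mathbb P'$, define
$$U=\|\tilde s\|^{-2}\sum_k\sum_{i\in C_k}\tilde s_k^2a_i^2\,1\{\sigma_i\ne\tilde s_k\}.$$
Property 2 gives $\mathbb E'U\le3u^{-12}$, so $\mathbb P'(U>u^{-6})\le3u^{-6}$. It also gives $J\le\|\tilde s\|^2(1+4u^4U)$, in the notation of Lemma 1. On the event $U\le u^{-6}$, we therefore have
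$$\tau\ge\tau_0:=\|\tilde s\|^2\big\{\|\tilde s\|^2(1+4u^{-2})+T^{-2}\big\}^{-1/2}.$$

Apply Lemma 1 conditionally on $(\phi,\sigma)$, pass from $\mathbb P'$ to $\mathbb P$, and use the concavity of $\psi$ on $[0,\infty)$. This yields
$$1-\alpha\le3u^{-6}+\mathbb E'\psi\Big(\frac{\operatorname{len}(I)}{2\tau_0}\Big)\le4u^{-6}+\mathbb E\,\psi\Big(\frac{\operatorname{len}(I)}{2\tau_0}\Big)\le4u^{-6}+\psi\Big(\frac L{2\tau_0}\Big).$$
Letting $T\to\infty$ gives $L\ge2z_{\alpha+4u^{-6}}\|\tilde s\|(1+4u^{-2})^{-1/2}$, which proves (8). ∎

### S.3. Proof of Theorem 2

**Lemma 4.** *The supremum in (4) is attained. If $F_j\to F$ weakly and $\limsup M(F_j)\le M(F)<\infty$, then $\limsup v(F_j)\le v(F)$.*

*Proof.* Take any laws $G_j'$ with $F_{G_j'}=F_j$. Their $x$-marginals converge, and $\int(\phi^2+\sigma^2)\,dG_j'=M(F_j)$ is eventually bounded. So they are tight, and every subsequence has a further subsequence converging weakly to some $G'$. The map $G\mapsto F_G$ is weakly continuous, so $F_{G'}=F$.

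Along this subsequence, lower semicontinuity of $\int\phi^2\,dG$ gives
$$\limsup\int\sigma^2\,dG_j'\le M(F)-\int\phi^2\,dG'=\int\sigma^2\,dG'\le v(F).$$
Choosing each $G_j'$ within $1/j$ of the supremum proves the second claim. Taking $F_j=F$ proves the first. ∎

*Proof of Theorem 2(a).* The constraints (5) are open conditions on the data. The supremum defining $I_v$ is therefore lower semicontinuous, and so measurable.

If $V=0$, then $\hat\theta=\theta$ and coverage is certain. Otherwise, put $F_n=F_{G_n}$. Since $V\le|a|^2v(F_n)$, it suffices to show that $P(F_n\notin\mathcal F)\le4\delta$.

By independence, $E\rho(F_n,\hat F)^2\le\sum w_i^2\le\omega$. So the first constraint in (5) fails with probability at most $\delta$.

For the second constraint, write $M=M(F_n)$, $\hat M=M(\hat F)$ and $\xi=\max_iw_i(\phi_i^2+\sigma_i^2)$. Then $E\hat M=M$ and
$$\operatorname{Var}\hat M=\sum w_i^2(2\sigma_i^4+4\phi_i^2\sigma_i^2)\le2\xi M. \tag{9}$$
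By Chebyshev's inequality, $M-\hat M<(2\xi M/\delta)^{1/2}$ except with probability at most $\delta$. This inequality implies $M^{1/2}<\hat M^{1/2}+(2\xi/\delta)^{1/2}$.

It remains to bound $\xi$ from the data. As in Abbott and Rosenblatt (1962), one observation suffices. A Normal variable with second moment one has density at most one on $[-1/2,1/2]$. This is clear if its standard deviation is at least $0.4$. Otherwise its mean is at distance more than $0.41$ from that interval, and its density there is at most $(2\pi e)^{-1/2}/0.41<1$.

Applying this fact at the index that attains $\xi$ gives $P(\max_iw_iY_i^2<\delta^2\xi)\le2\delta$. Outside the three exceptional events, both constraints in (5) hold for $F_n$. ∎

*Proof of Theorem 2(b).* Write $F=F_G$. The assumptions give $F_n\to F$ weakly and $M(F_n)\to M(F)$. We have $E\rho(F_n,\hat F)^2\le\omega$, and the sum in (9) is $O(\omega)$. Hence $\rho(\hat F,F)\to0$ and $M(\hat F)\to M(F)$ in probability. Also
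$$\big(\max_iw_iY_i^2\big)^2\le\omega\sum_iw_iY_i^4=O_P(\omega).$$
Since $\delta^3$ is of order $\omega^{3/8}$, both tolerances in (5) tend to zero in probability.

By Lemma 4, for each $\eta>0$ there is $\eta'>0$ such that $\rho(F',F)<\eta'$ and $M(F')<M(F)+\eta'$ together imply $v(F')\le v(F)+\eta$. With probability tending to one, all members of $\mathcal F$ satisfy these two conditions. Finally, $z_{\alpha-4\delta}\to z$. ∎

*Proof of Theorem 2(c).* With $\hat Q=X^tX/n$, we have
$$w_i=\frac{(X_i\hat Q^{-1}c)^2}{n\,c^t\hat Q^{-1}c}.$$
Almost surely $\max_{i\le n}|X_i|^2/n\to0$, so $\omega\to0$. By the strong law, $\int f\,dG_n\to\int f\,dG$ almost surely whenever $E(|x|^2|f|)<\infty$. Apply this to a countable convergence-determining family of bounded functions, and to $f=\phi^4+\sigma^4$. This verifies the conditions of (b).

For the converse, write $F=F_G$ and assume $v(F)>0$. Let $G^*$ attain $v(F)$. Its $x$-marginal is that of $G$. Define a probability law $P^*$ by
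$$dP^*=(E\ell^2)\,\ell^{-2}\,dG^*\ \text{ on }\{\ell\ne0\},\qquad P^*=P\ \text{ on }\{\ell=0\}.$$
Then $F_{P^*}=F_P$, so the data have the same law under the two populations. Thus $\operatorname{len}(I_n)\le2b|a|$ with probability tending to one under $P^*$ as well. Along a subsequence, the conditional probability of this event given $(X,\phi,\sigma)$ tends to one almost surely.

Moreover, $E_{P^*}(|x|^2\sigma^2)\le E(|x|^2y^2)<\infty$. The strong law therefore gives $V/|a|^2\to v(F)$ almost surely under $P^*$. Fix a realization of the design and parameters with both properties, and work along the subsequence.

Apply Lemma 1 with $d_i=\sigma_i^2a_i/\sqrt V$, for which $J=1$ and $a^td=\sqrt V$. The likelihood ratio of shift $t$ against shift $0$ has second moment $e^{t^2}$. By the Cauchy–Schwarz inequality, for each $t$,
$$P_t\{\operatorname{len}(I_n)>2b|a|\}\le e^{t^2/2}\,P_0\{\operatorname{len}(I_n)>2b|a|\}^{1/2}\to0 .$$
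Dominated convergence in $t$ now gives
$$1-\alpha\le\psi\big(b\sqrt{1+T^{-2}}\big/\sqrt{v(F)}\big).$$
Letting $T\to\infty$ completes the proof. ∎

### S.4. Proof of Theorem 3

*(a)* Consider the signed measures that integrate $1+y^2$. Give them the weak topology generated by the continuous $g$ with $g/(1+y^2)$ bounded. Extend $v$ by homogeneity to the cone of positive measures, and set it to $-\infty$ elsewhere. It is superadditive by (4), and hence concave.

The cone is closed. It is also metrizable, because multiplication by $1+y^2$ identifies it with the finite positive measures under weak convergence. Lemma 4 shows that $v$ is upper semicontinuous at nonzero measures, and the bound $0\le v\le M$ shows the same at zero.

By the Fenchel–Moreau theorem, $v(F)$ is the infimum of $\int g\,dF$ over those $g$ for which $\int g\,dF'\ge v(F')$ on the whole cone. Taking $F'=F_{G'}$ with $G'$ a point mass shows that such a $g$ satisfies (6). Conversely, integrating (6) against any $G'$ with $F_{G'}=F'$ gives $\int g\,dF'\ge v(F')$.

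*(b)* Under any $G'$ with $F_{G'}=F$,
$$\operatorname{Var}(y\mid x)=E_{G'}(\sigma^2\mid x)+\operatorname{Var}_{G'}(\phi\mid x). \tag{10}$$
Integrating proves the inequality. Since the supremum in (4) is attained, equality holds exactly when the last term vanishes for some $G'$. In that case, the law of $y$ given $x$ is a mixture of Normal laws with a common center, and so is symmetric.

*(c)* The first inequality follows from (4). For the second, let $G^*$ attain $v(F)$, and put
$$\Gamma_x(\lambda)=\log E_F\big[e^{\lambda\{y-E(y\mid x)\}}\mid x\big].$$
This function depends only on $F$, so it can be computed under either $G^*$ or $G$. Jensen's inequality under $G^*$ gives
$$\Gamma_x(\lambda)=\log E_{G^*}\big[e^{\lambda\{\phi-E(y\mid x)\}+\lambda^2\sigma^2/2}\mid x\big]\ge\tfrac12\lambda^2E_{G^*}(\sigma^2\mid x).$$
If $|\phi|\le B$ under $G$, then $\Gamma_x(\lambda)\le2B|\lambda|+\lambda^2\bar\sigma(x)^2/2$. Letting $\lambda\to\infty$ yields $E_{G^*}(\sigma^2\mid x)\le\bar\sigma(x)^2$ for almost every $x$. Combining this with (10) and integrating proves the second inequality.

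Finally, if $\phi$ is constant given $x$, then $\operatorname{Var}(y\mid x)=E_G(\sigma^2\mid x)$. If $\sigma$ is constant given $x$, then $\bar\sigma(x)^2=E_G(\sigma^2\mid x)$. When one of these holds for almost every $x$, the two bounds coincide. ∎

## References

Abadie, A., Imbens, G. W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *J. Amer. Statist. Assoc.* **109** 1601–1614.

Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one observation on the first stage. *Ann. Inst. Statist. Math.* **14** 229–235.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* **42** 850–871.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* **48** 440–463.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

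Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32** 1805–1840.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Gao, M. and Ding, P. (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.

Harshaw, C., Middleton, J. A. and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* **37**.

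Kuchibhotla, A. K., Brown, L. D. and Buja, A. (2018). Model-free study of ordinary least squares linear regression. arXiv:1809.10538.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6** 271–292.

Szpiro, A. A., Rice, K. M. and Lumley, T. (2010). Model-robust regression and a Bayesian "sandwich" estimator. *Ann. Appl. Stat.* **4** 2099–2113.

Tippett, L. H. C. (1925). On the extreme individuals and the range of samples taken from a normal population. *Biometrika* **17** 364–387.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* **48** 817–838.

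Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
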